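# THE PATHWISE ACCURACY OF ONLINE SAGA FOR STOCHASTIC NETWORK OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online SAGA learns the Lagrange multipliers of a queueing network by storing one gradient per observed state and replaying $K$ random states per slot. Its published accuracy bounds hold in expectation, whereas the network uses every iterate of a single run. This paper determines how accurate that run is. We assume i.i.d. states, $L$-smooth strongly concave sample duals, a positive optimal multiplier, a constant stepsize at most $1/(3L)$, and new gradients stored at the current iterate. Under further regularity and irreducibility conditions, the multiplier error has the exact almost sure exponent $-1/2+1/\beta$, where $\beta<2K+2$ solves an explicit spectral equation. Hence no finite $K$ attains the $t^{-1/2}$ accuracy of the data, and the optimization error is $O(1/\sqrt t)$ along the trajectory if and only if $K\ge2$. Moreover, a hot start on $N$ historical samples postpones the last error of constant size to slot $N^{1+1/K+o(1)}$. Each effect can be removed without extra gradients.

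**Index Terms**— Network resource allocation, online SAGA, stale gradients, almost sure convergence, heavy tails.

## 1. INTRODUCTION

Queue-based resource allocation builds up backlog in order to discover the optimal Lagrange multipliers [3]. Learning the multipliers from data reduces this backlog [4]. Chen et al. [1, 2] made the learning inexpensive by running SAGA [5] on a training set that grows by one sample per slot. Their Theorem 2 in [1] states that one SAGA step per sample keeps the expected optimization error at the statistical accuracy $O(1/\sqrt t)$. The related guarantees for dynaSAGA [6] and STRSAGA [7] also concern expected errors.

A controller, however, acts on every iterate. This raises the question of whether the *trajectory* stays at the statistical accuracy. Existing pathwise analyses treat a fixed training set, either with decreasing stepsizes [8] or by bounding the age of all stored gradients [9]. When the set grows, some gradients date from a time when polynomially fewer data were available. To our knowledge, no almost sure rate was known in this setting.

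Under the assumptions of Section 3, the contributions are as follows.

- **c1)** We find the exact almost sure error exponent, in any dimension and for nonquadratic duals. We also find the exponent for the number of excursions of each smaller size.
- **c2)** We show that the pathwise form of the $O(1/\sqrt t)$ guarantee fails for $K=1$ at every admissible stepsize, and holds for $K\ge2$.
- **c3)** We show that a hot start on more data settles later, with an exact exponent. Averaging repairs the error in c1), and streaming the history repairs the hot start.

Power laws in stochastic gradient descent are known to arise from occasionally expanding updates [10], through Kesten's theory [11]. Here the data are bounded and every sampled gradient map contracts, so the source is the memory. We borrow the eigenfunction construction for random matrix products [11, 12], the picture of extremes in a branching random walk [13], and the quadratic SAGA potential of [14].

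## 2. NETWORK RESOURCE ALLOCATION

Consider $d$ queues with node-incidence matrix $A$. The state $s_t$ determines the arrivals $c_t$ and the cost $\Psi_t$. The goal is to minimize the long-term average of $\Psi_t(x_t)$ over $x_t\in\mathcal X$, while keeping $q_{t+1}=[q_t+Ax_t+c_t]^+$ stable. The associated dual problem is

$$\lambda^*=\arg\max_{\lambda\ge0}\mathbb E D_t(\lambda),\qquad D_t(\lambda)=\min_{x\in\mathcal X}\ \Psi_t(x)+\lambda^\top(Ax+c_t).\tag{1}$$

SAGA keeps an iterate $\lambda$ and a table of gradients $y_1,\dots,y_t$. One *step* draws $\tau$ uniformly from $\{1,\dots,t\}$, independently of everything else, and simultaneously sets

$$\lambda\leftarrow\Big[\lambda+\eta\Big(\nabla D_\tau(\lambda)-y_\tau+\frac1t\sum_{n\le t}y_n\Big)\Big]^+,\qquad y_\tau\leftarrow\nabla D_\tau(\lambda).\tag{2}$$

We number slots by the size of the training set.

> **Algorithm 1** (online SAGA [1], integers $K,N\ge1$)
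>
> *Offline mode.* Start at a fixed $\lambda_0\ge0$ and set $y_n=\nabla D_n(\lambda_0)$ for $n\le N$. Run $KN$ steps to obtain $\lambda_N$.
>
> *Online mode, slot $t>N$.* Allocate resources by solving the minimization in (1) at the effective multiplier $\lambda_{t-1}+\mu q_t-\theta$. Insert $y_t=\nabla D_t(\lambda_{t-1})$. Run $K$ steps to obtain $\lambda_t$.

The pseudocode in [1] writes the argument of the inserted gradient as $\lambda_0$. We take it to be the iterate from which the slot's steps start, since a fixed point would add an error of constant size to the table in every slot. The sequence $\lambda_t$ does not depend on the queues or on the control parameters $\mu,\theta$.

## 3. PATHWISE ACCURACY OF ONLINE SAGA

Write $|\cdot|$ for the Euclidean norm and $\xi_n=\nabla D_n(\lambda^*)$.

**Assumption 1.** The states are i.i.d. Each $D_n$ is concave with $L$-Lipschitz gradient on $\mathbb R^d$, and $\epsilon$-strongly concave on $\mathbb R^d_+$. All entries of $\lambda^*$ are positive, $\xi_n$ is bounded, and $0<\eta\le1/(3L)$.

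**Assumption 2.** The vector $\xi_n$ is not almost surely zero. Almost surely, $\nabla D_n$ is differentiable at $\lambda^*$. No subspace other than $\{0\}$ and $\mathbb R^d$ is almost surely invariant under $G_n=-\eta\nabla^2D_n(\lambda^*)$.

Samplewise strong concavity is also assumed in [2], and $1/(3L)$ is the stepsize of [1]. Section 4 gives networks satisfying both assumptions.

The following intuition explains the result. An entry survives from slot $s$ to slot $t$ with probability $(s/t)^K$. The oldest entry at time $t$ therefore dates from $s\approx t^{K/(K+1)}$ and carries an error of about $s^{-1/2}$. When it is drawn, this error passes to the iterate. The iterate then writes shrunken copies of it into further entries, and some of those survive unusually long in turn. The copies are described by

$$\mathcal Tf(v)=\sum_{j\ge0}\mathbb E f\big(G_{j+1}(I-G_j)\cdots(I-G_1)v\big),\qquad \rho(p)=\lim_{m\to\infty}\Big(\max_{|v|=1}\big(\mathcal T^m|\cdot|^p\big)(v)\Big)^{1/m}.$$

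Let $\mathcal N_t(\sigma)$ count the slots $s\in(N,t]$ with $|\lambda_s-\lambda^*|\ge s^{-1/2+\sigma}$.

**Theorem 1.** *Under Assumptions 1 and 2, the equation*

$$\rho(p)=1-\frac{p}{2K+2}\tag{3}$$

*has a unique solution $\beta\ge2$, and $2<\beta<2K+2$. For fixed $N$, almost surely,*

$$\limsup_{t\to\infty}\frac{\log|\lambda_t-\lambda^*|}{\log t}=-\frac12+\frac1\beta.\tag{4}$$

*Furthermore, for each $0<\sigma<1/\beta$, almost surely,*

$$\limsup_{t\to\infty}\frac{\log\mathcal N_t(\sigma)}{\log t}=1-\beta\sigma.\tag{5}$$

Thus $\beta$ acts as a tail index for the normalized error. Reducing the stepsize cannot raise it to $2K+2$.

Next let $\hat D_t=t^{-1}\sum_{n\le t}D_n$, and let $\mathrm{gap}_t=\max_{\lambda\ge0}\hat D_t(\lambda)-\hat D_t(\lambda_t)$ be the optimization error.

**Corollary 1.** *Under Assumptions 1 and 2, for fixed $N$, almost surely $\limsup_t\log(\mathrm{gap}_t)/\log t=-1+2/\beta$. In particular, $\limsup_t\sqrt t\,\mathrm{gap}_t=\infty$ if $K=1$, and $\sqrt t\,\mathrm{gap}_t\to0$ if $K\ge2$.*

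The excursions are rare, so this does not contradict a bound in expectation. We turn to the offline mode, and define the settling time $T_r$ as the last $t\ge N$ with $|\lambda_t-\lambda^*|>r$, or $N$ if there is none.

**Theorem 2.** *Under Assumption 1, let $\lambda_0\ne\lambda^*$. For every sufficiently small fixed $r>0$,*

$$\frac{\log T_r}{\log N}\to1+\frac1K\quad\text{in probability as }N\to\infty.$$

A larger history thus keeps the initial guess alive for longer. Both effects have simple remedies, the first being iterate averaging [15].

**Proposition 1.** *Let Assumption 1 hold.*

*(a) For fixed $N$, the average of $\lambda_{N+1},\dots,\lambda_t$ is almost surely within $t^{-1/2+o(1)}$ of $\lambda^*$.*

*(b) Suppose the offline mode receives one historical sample, and the other $N-1$ pass one at a time through the online learning steps. This uses the same $(K+1)N$ gradients. For every $r>0$, $\mathbb P(\sup_{t\ge N}|\lambda_t-\lambda^*|>r)\to0$ as $N\to\infty$.*

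The proofs are in the appendices.

## 4. NUMERICAL EXAMPLES

The values below come from the formulas, not from simulation.

Take a connected network with at least one link leaving it, no constraints on the flows, and cost $\sum_i x_i^2/(2h_{i,t})$. Let the link coefficients be independent, nonconstant, and confined to a compact subset of $(0,\infty)$. Let the arrivals be bounded, nonnegative, nonconstant, and independent of the coefficients. Then

$$D_t(\lambda)=\lambda^\top c_t-\tfrac12\lambda^\top H_t\lambda,\qquad H_t=\sum_i h_{i,t}a_ia_i^\top,$$

where $a_i$ are the columns of $A$. Since $\mathbb EH_t$ is an irreducible nonsingular M-matrix, $\lambda^*>0$. An almost surely invariant subspace is invariant under each $a_ia_i^\top$, so each $a_i$ lies in it or in its orthogonal complement. Adjacent links have nonorthogonal columns, so the subspace is trivial. Both assumptions therefore hold for $\eta\le1/(3L)$.

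For a single queue, irreducibility is automatic and

$$\rho(p)=\frac{\mathbb E(\eta h)^p}{1-\mathbb E(1-\eta h)^p}.$$

With $h\equiv L$ and $\eta=1/(3L)$, this equals $1/(3^p-2^p)$. Lemma 5 shows that this is the worst case. Solving (3) gives ranges valid for every instance satisfying Assumptions 1 and 2.

| $K$ | $\beta$ | $1/2-1/\beta$ | settling exponent |
|---|---|---|---|
| 1 | $[3.933,\,4)$ | $[0.2457,\,1/4)$ | $2$ |
| 2 | $[5.990,\,6)$ | $[0.3330,\,1/3)$ | $3/2$ |
| 3 | $[7.998,\,8)$ | $[0.3749,\,3/8)$ | $4/3$ |

For the values $N=1000$ and $K=2$ used in [1], the expected number of entries still holding their initial gradient is about $135(1000/t)^2$. It exceeds one until $t\approx11{,}600$.

## 5. CONCLUSIONS

Under Assumptions 1 and 2, stale gradients make a run of online SAGA polynomially less accurate than its data, by exactly the exponent in (4). They also make a hot start settle later as the history grows. These findings concern the learned multipliers and leave the steady-state cost-delay analysis of [1] untouched. Zero optimal multipliers and reducible Hessians remain open.

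## APPENDIX A. BASIC ESTIMATES

Appendices A and B use only Assumption 1. Queues and allocations play no further role, so their letters are reused. Constants $c,C>0$ do not depend on $t$ or $N$. Let $\mathcal F_t$ be the history through slot $t$, with conditional expectation $\mathbb E_t$. A bar denotes an average over the table. We use two standard facts.

**(F1)** Let $X_t,a_t,d_t\ge0$ be adapted, with $\mathbb E_{t-1}X_t\le X_{t-1}+a_{t-1}-d_{t-1}$. Almost surely on $\{\sum a_t<\infty\}$, $X_t$ converges and $\sum d_t<\infty$ [16]. It suffices that the inequality hold eventually, since finitely many $a_t$ can be enlarged. If it holds for all $t>N$, then $\mathbb P(\sup X_t\ge x)\le(\mathbb EX_N+\sum\mathbb Ea_t)/x$.

**(F2)** For $\Omega\in\mathcal F_\infty$, $\mathbb P(\Omega\mid\mathcal F_t)\to1$ almost surely on $\Omega$ (Lévy's theorem).

Put $e=\lambda-\lambda^*$, $u_n(e)=\eta(\xi_n-\nabla D_n(\lambda^*+e))$ and $w_n=\eta(\xi_n-y_n)$. Note that $\mathbb E\xi_n=0$. An insertion sets $w_t=u_t(e)$, and (2) becomes

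$$e^+=\Pi\big(e-u_\tau(e)+w_\tau+z\big),\qquad w_\tau^+=u_\tau(e),\qquad z=\eta\bar\xi_t-\bar w.\tag{6}$$

Here $\Pi$ projects onto $\mathbb R_+^d-\lambda^*$. With $r_0=\min_i\lambda_i^*$, we have $\min(|v|,r_0)\le|\Pi v|\le|v|$. Cocoercivity and strong concavity give, for feasible $e$,

$$\langle e,u_n(e)\rangle\ge\max\{3|u_n(e)|^2,\ \eta\epsilon|e|^2\},\qquad \tfrac23|e|\le|e-u_n(e)|\le\vartheta|e|,\tag{7}$$

where $\vartheta=\sqrt{1-\eta\epsilon}$. In particular, $\eta\epsilon|e|\le|u_n(e)|\le|e|/3$.

Define

$$Y=|e|^2+\tfrac53\sum_n|w_n|^2,\qquad b_t^2=(1+Y_t)/t+|\bar\xi_t|^2,$$

where a time subscript refers to the end of a slot. Each step or insertion multiplies $1+Y$ by at most a constant. Hence $|e_t|\le C_0^t$, and $|z|^2+\overline{|w|^2}\le Cb_{t-1}^2$ throughout slot $t$.

**Lemma 1.** *(a) For fixed $N$, almost surely $b_t\le t^{-1/2+o(1)}$ and $\sum_{N<s\le t}|e_s|^2\le t^{o(1)}$.*

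*(b) Fix $\delta>0$. With probability tending to one as $N\to\infty$, we have $|z|^2+\overline{|w|^2}\le N^\delta$ at every offline step, and $b_t^2\le Nt^{-1+\delta}$ for all $t\ge N$.*

*Proof.* Expand (6), using that $w_\tau-\bar w$ is centered and that $|v-v'|^2\le\frac52|v|^2+\frac53|v'|^2$. The terms in $\overline{|w|^2}$ cancel, and (7) gives

$$\mathbb E_\tau\Delta Y\le-\tfrac{11}{18}\langle e,\bar u(e)\rangle+2\eta|e||\bar\xi_t|+\eta^2|\bar\xi_t|^2\le C|\bar\xi_t|^2.\tag{8}$$

An insertion adds at most $\frac{10}{18}\langle e,\mathbb Eu_1(e)\rangle$ in conditional mean. Let $\mathcal E_t\in\mathcal F_{t-1}$ be the event that

$$\frac1t\sum_{n<t}\langle e,u_n(e)\rangle\ge\frac{21}{22}\langle e,\mathbb Eu_1(e)\rangle\quad\text{for all feasible }e\text{ with }1/t\le|e|\le C_0^t.$$

The ratio $\langle e,u_n(e)\rangle/|e|^2$ lies in $[\eta\epsilon,1/3]$. It changes by $O(\delta')$ when $e$ moves by $\delta'|e|$. Hoeffding's inequality on a net of $O(t)$ points thus gives $\mathbb P(\mathcal E_t^c)\le Cte^{-ct}$. Charging the insertion to the first step, we obtain on $\mathcal E_t$

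$$\mathbb E_{t-1}Y_t\le Y_{t-1}-c|e_{t-1}|^2+Ct^{-2}+C\,\mathbb E_{t-1}|\bar\xi_t|^2.$$

Now $\mathbb E|\bar\xi_t|^2\le C/t$, and $|\bar\xi_t|^2\le C\log t/t$ except with summable probability. Part (a) follows from (F1) applied to $t^{-\delta}Y_t$ for each $\delta>0$.

For (b), initially $Y\le CN$. By (8) and the maximal inequality, $\mathbb EY_N\le CN$, and $Y\le N^{1+\delta/2}$ throughout the offline mode with probability tending to one. Apply the maximal inequality again to $t^{-\delta/2}Y_t$, set to zero once some $\mathcal E_t$ fails. Its supremum exceeds $N$ with probability $O(N^{-\delta/2})$. ∎

A *gauge* is a function $h(v)=\min(|v|^p,|v|^P)$ with $2\le p\le P$. Call $f$ *$h$-regular* if $f(0)=0$ and its Lipschitz constant on each centered ball of radius $r$ is at most $Ch(r)/r$. The least such $C$ is a complete norm on these functions.

**Lemma 2.** *Let $f$ be $h$-regular and $\delta>0$. For any vectors with $|X_n|\le|e|$, $|z|\le b$ and $\overline{|w|^2}\le b^2$,*

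$$\frac1t\sum_n|f(X_n+w_n+z)-f(X_n)-f(w_n)|\le\delta\big(h(e)+\overline{h(w)}\big)+C_\delta h(b).$$

*Proof.* If $|v'|\le|v|$, then $|f(v+v')-f(v)-f(v')|\le Ch(v)|v'|/|v|$. For any $\delta'>0$, this is at most

$$\delta'(h(v)+h(v'))+C_{\delta'}\min(h(v),h(v')).$$

Use this bound first to separate $z$, and then to separate $X_n$ from $w_n$. At most a fraction $M^{-2}$ of the entries exceed $Mb$. So the average of $\min(h(e),h(w_n))$ is at most $M^{-2}h(e)+M^Ph(b)$. Choose $\delta'$ small and then $M$ large. ∎

**Lemma 3.** *Fix $0<\theta<K$. For all large $P$, the potential $Z=6\cdot3^{-P}|e|^P+\sum_n|w_n|^P$ satisfies, for $t$ larger than a constant,*

$$\mathbb E_{t-1}[t^\theta Z_t]\le(t-1)^\theta Z_{t-1}+Ct^\theta b_{t-1}^P.\tag{9}$$

*An offline step raises it by at most $C(|z|^2+\overline{|w|^2})^{P/2}$ in conditional mean. For fixed $N$, $m_t:=\max(|e_t|,\max_n|w_{n,t}|)\to0$ almost surely.*

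*Proof.* Let $b^2=|z|^2+\overline{|w|^2}$. When $\vartheta^P\le1/4$, Lemma 2 gives $\mathbb E_\tau|e^+|^P\le\frac12|e|^P+2\overline{|w|^P}+Cb^P$. With $a=3^{-P}$, a step therefore satisfies

$$\mathbb E_\tau\Delta Z\le-2a|e|^P-(1-12a)\overline{|w|^P}+Cb^P.$$

An insertion adds at most $a|e|^P$. For $t\ge6$, each step, with the insertion charged to the first, thus contracts $Z$ in mean by the factor $1-(1-12a)/t$, up to $Cb^P$. This gives (9) once $K(1-12a)>\theta$. For $P>2\theta+2$, Lemma 1(a) and (F1) give $Z_t\to0$. ∎

**Lemma 4.** *(a) Among $m$ entries chosen at time $s$, the number not drawn by time $t$ has conditional mean $m(s/t)^K$ and variance at most its mean. The same holds from the start of the offline mode, with mean $m(1-1/N)^{KN}(N/t)^K$.*

*(b) Choose an entry with value $w$ at time $s$, and let $T$ be the slot in which it is next drawn. For $M\ge1$, with conditional probability at least $1-C(M^{-2}+s^{-1})$,*

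$$(2/3)^K\min(|w|,r_0)\le|e_T|+|e_{T-1}|+CMb_{T-1}.\tag{10}$$

*(c) Fix $N$ and $0<\sigma<\sigma'<1/2$. There is an integer $M$ with the following property for any deterministic $g_s>0$. Almost surely, if $\mathcal N_{Ms}(\sigma)-\mathcal N_{s-1}(\sigma)<g_s$ eventually, then eventually fewer than $4Kg_s$ entries have norm at least $s^{-1/2+\sigma'}$ at time $s$.*

*Proof.* (a) The product $\prod_{j=s+1}^t(1-1/j)^K$ telescopes. Survival events are negatively correlated because $1-2/j\le(1-1/j)^2$.

(b) Condition on $T$, on the past of that slot, and on the position of the first draw of the chosen entry. The other draws are independent and uniform, except that earlier ones exclude this entry. With the stated probability, they are distinct, avoid both this entry and entry $T$, and hit values of norm at most $Mb_{T-1}$.

On this event, $|e|\le|e_{T-1}|+CMb_{T-1}$ before the chosen draw. Just after it, $|e|\ge\min(|w|,r_0)-|e_{T-1}|-CMb_{T-1}$. Each later step satisfies $|e^+|\ge\min(r_0,\frac23|e|-CMb_{T-1})$. This proves (10).

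(c) Let $\Omega_k$ be the event that the hypothesis and $b_s\le s^{-1/2+\sigma}$ hold for all $s\ge k$. Suppose that at a large time $s$ there are at least $4Kg_s$ such entries. For large $M$, each is drawn by slot $Ms$ and satisfies (10), except with probability $1/4$. With probability at least $1/2$, at least half of them do so.

On $\Omega_k$, each of these makes $T$ or $T-1$ a slot counted by $\mathcal N(\sigma)$. One slot accounts for at most $2K$ entries, so the hypothesis fails. Hence $\mathbb P(\Omega_k\mid\mathcal F_s)\le1/2$. By (F2), this happens only finitely often on $\Omega_k$. ∎

## APPENDIX B. PROOFS OF THEOREM 2 AND PROPOSITION 1

*Upper bound in Theorem 2.* Fix $\theta<K$, then a large $P>2\theta+2$, then a small $\delta>0$. Set the potential of Lemma 3 to zero after the first failure of the bounds in Lemma 1(b). Then both $\mathbb E[N^\theta Z_N]$ and the sum of the last terms in (9) are $O(N^{\theta+1+\delta P/2})$.

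By the maximal inequality, $\sup_tt^\theta Z_t\le N^{\theta+1+\delta P}$ with probability tending to one. Thus $T_r\le CN^{1+(1+\delta P)/\theta}$. Let $\delta\downarrow0$ and then $\theta\uparrow K$.

*Lower bound.* Let $s=\lfloor N^{1+1/K-\delta}\rfloor$ with $0<\delta<1/K$. By Lemma 4(a), with probability tending to one some entry still has its initial value at time $s$. Its norm is at least $\eta\epsilon|e_0|$.

Apply (10) with $M=\log N$. Lemma 1(b), with a small enough parameter, gives $Mb_{T-1}\to0$ in probability. Hence $T_r\ge s$ with probability tending to one whenever $r<\frac12(2/3)^K\min(\eta\epsilon|e_0|,r_0)$. ∎

*Proposition 1.* Part (a) follows from Lemma 1(a) and Jensen's inequality. In (b), the iterates are those of Algorithm 1 started with one sample. They converge almost surely by Lemma 3. ∎

## APPENDIX C. THE DRIFT OF THE TABLE

From now on both assumptions hold and $N$ is fixed. Note that $\eta\epsilon I\preceq G_n\preceq I/3$. Define

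$$\mathcal Af(v)=\mathbb Ef((I-G_1)v),\qquad\mathcal Bf(v)=\mathbb Ef(G_1v).$$

On $h$-regular functions, $\|\mathcal A\|\le1-\eta\epsilon$ and $\|\mathcal B\|\le1$. Moreover, $\mathcal T=(I-\mathcal A)^{-1}\mathcal B$. Put

$$\mathcal G=(K+1)\mathcal T-K,\qquad \Lambda(p)=K-(K+1)\rho(p),\qquad\chi(p)=p/2-1-\Lambda(p).$$

Equation (3) reads $\chi(p)=0$.

**Lemma 5.** *For each $p\ge2$ there is a $p$-homogeneous, $|\cdot|^p$-regular function $W_p\asymp|\cdot|^p$ with $\mathcal GW_p=-\Lambda(p)W_p$. Also $0<\rho(p)\le1/(3^p-2^p)$. The function $\chi$ is convex, has a unique zero $\beta\in(2,2K+2)$, and*

$$\chi(p)/(p-\beta)>1/\beta\qquad(p\ge2,\ p\ne\beta).\tag{11}$$

*Proof.* Consider the functions $\int|\langle a,v\rangle|^p\pi(da)$, with $\pi$ a probability measure on the unit sphere. They form a compact convex set of continuous functions on the sphere, all with the same spherical mean. The operator $\mathcal T$ maps each to a positive multiple of another. Schauder's theorem, applied after normalization, gives an eigenfunction $W_p$ with a positive eigenvalue.

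Its zero set is a proper subspace. If $W_p(v)=0$, then $\mathcal BW_p(v)=0$, so this subspace is almost surely invariant under $G_1$ and must be $\{0\}$. Thus $W_p\asymp|\cdot|^p$, and the eigenvalue is $\rho(p)$.

The convex function $(1-g)^p+(3^p-2^p)g^p$ equals one at $g=0$ and at $g=1/3$. Jensen's inequality over the spectrum of $G_1$ therefore gives $(3^p-2^p)\mathcal B|\cdot|^p\le(I-\mathcal A)|\cdot|^p$. Applying $(I-\mathcal A)^{-1}$ proves the bound on $\rho$.

By Hölder's inequality $\rho$ is log-convex, so $\chi$ is convex. We have $\chi(2)\le-(4K-1)/5$ and $\chi(2K+2)>0$, which gives the unique zero. The left side of (11) is nondecreasing in $p$. At $p=2$ it exceeds $1/\beta$, because $(4K-1)/5>K/(K+1)>1-2/\beta$. ∎

The next lemma says that, on a logarithmic time scale, the table evolves according to $\mathcal G$.

**Lemma 6.** *Let $W\ge ch$ be $h$-regular. For each small $\delta>0$ there are $h$-regular functions $V^\pm\ge c'h$ with the following property. Let $\Delta^\pm$ be the change of $V^\pm(xe)+\sum_nW(xw_n)$ during slot $t$. Almost surely, for all large $t$ and all $x>0$,*

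$$\pm\Big(\mathbb E_{t-1}\Delta^\pm-\frac1t\sum_n\mathcal GW(xw_n)\Big)\le-\delta h(xe)+C\delta S+C_\delta h(xb),\tag{12}$$

$$\mathbb E_{t-1}|\Delta^\pm|\le C\big(h(xe)+S+h(xb)\big).\tag{13}$$

*Here $e,w_n,b$ are taken at time $t-1$, $S=t^{-1}\sum_nh(xw_n)$, and $C$ does not depend on $\delta$.*

*Proof.* All estimates are uniform in $x$, which we omit. Put $R=h(e)+S$.

*Crude bounds.* Splitting on whether $|w_\tau|+|z|\le(1-\vartheta)|e|/2$ shows that every step satisfies

$$h(e^+)\le\vartheta_1h(e)+Ch(w_\tau)+Ch(b),\qquad\vartheta_1<1.$$

Each value written into the table is smaller in norm than the current iterate. By induction over the $K$ steps, all iterates, drawn values and written values have conditional mean gauge at most $C(R+h(b))$. This gives (13).

It also shows that the table average of a regular function moves by at most $C(R+h(b))/t$ in conditional mean during the slot. Consequently, for large $t$,

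$$\mathbb E_{t-1}h(e_t)\le\vartheta_2h(e)+CS+Ch(b),\qquad\vartheta_2<1.\tag{14}$$

*Linearization.* By Lemma 3, all iterates reachable in slot $t$ tend to zero uniformly, and the projection is eventually inactive. For a regular $f$ and any such iterate $v$,

$$\overline{f(v-u(v))}=\mathcal Af(v)+o(1)h(v),\qquad \overline{f(u(v))}=\mathcal Bf(v)+o(1)h(v).$$

To see this, put $\omega_n(r)=\sup_{0<|v|\le r}|u_n(v)-G_nv|/|v|$. This is bounded, and $\mathbb E\omega_n(r)\to0$ as $r\to0$. The strong law therefore lets us replace $u_n(v)$ by $G_nv$.

Next, $f(Gv)$ and $f((I-G)v)$ are $Ch(v)$-Lipschitz in $G$, and the empirical law of the $G_n$ converges almost surely in Wasserstein distance. Sample $t$ affects the averages only by $O(h(v)/t)$, so the $o(1)$ bound can be taken $\mathcal F_{t-1}$-measurable. Likewise, $\mathbb E_{t-1}f(u_t(e))=\mathcal Bf(e)+o(1)h(e)$.

*The potential.* Define regular functions by

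$$V_K=V_0+\mathcal BW,\qquad V_j=\mathcal AV_{j+1}+\mathcal BW\quad(0\le j<K).$$

The solution has $V_0=(I-\mathcal A^K)^{-1}\sum_{i=0}^K\mathcal A^i\mathcal BW\ge0$, so $V_K\ge\mathcal BW\ge c''h$. Summing the equations gives $\sum_{j=1}^KV_j=(K+1)\mathcal TW$.

Attach $V_K$ to the iterate before the insertion, $V_0$ just after it, and $V_j$ after step $j$. Attach $W$ to every entry. The insertion then has conditional mean increment $o(1)h(e)$.

By Lemma 2 and the linearization, step $j$ has conditional mean increment $\overline{(V_j-W)(w)}$, up to the errors in those estimates. The crude bounds let us express this average and the errors at time $t-1$. Summing over $j$, the slot has mean increment $t^{-1}\sum_n\mathcal GW(w_n)$, with error at most $\delta R+C_\delta h(b)$ for large $t$.

Finally, take $V^\pm=V_K\pm2\delta h/(1-\vartheta_2)$ and use (14). ∎

## APPENDIX D. PROOFS OF THEOREM 1 AND COROLLARY 1

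**Step 1: upper bounds.** Fix $2<q<\beta$ and $0<\theta<q/2-1$. Then $\theta<\Lambda(q)$. Apply (12) with $W=W_q$, $h=|\cdot|^q$, $x=1$ and $\delta$ small. The potential $Z_t=V^+(e_t)+\sum_nW_q(w_{n,t})$ eventually satisfies

$$\mathbb E_{t-1}[t^\theta Z_t]\le(t-1)^\theta Z_{t-1}-ct^\theta|e_{t-1}|^q+Ct^\theta b_{t-1}^q.$$

The last term is summable by Lemma 1. Hence (F1) gives, almost surely,

$$|e_t|^q+\sum_n|w_{n,t}|^q\le t^{1-q/2+o(1)},\qquad\sum_tt^\theta|e_t|^q<\infty.\tag{15}$$

For $\sigma<1/\beta$, the second bound implies $\mathcal N_t(\sigma)=O(t^{q/2-\theta-q\sigma})$. Letting $\theta\uparrow q/2-1$ and $q\uparrow\beta$ proves the upper bounds in (4) and (5).

**Step 2: the table often contains many errors of statistical size.** We claim that almost surely, for every $\delta>0$, there are infinitely many times $s$ at which

$$\text{at least }s^{1-\delta}\text{ entries have norm at least }s^{-1/2-\delta}.\tag{16}$$

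Let $Q=\sum_n|w_n|^2$. Suppose that $Q_t\le t^{-\delta'}$ eventually, for some $\delta'>0$. Within slot $t$ we have $Q\le C(Q_{t-1}+|e_{t-1}|^2+|\bar\xi_t|^2)$, which is polynomially small by (15). Thus $\overline{|w|^2}$ is summable over all steps. By (F1), so is $|w_\tau|^2$.

A step changes $Q$ by $|u_\tau(e)|^2-|w_\tau|^2$, insertions do not decrease $Q$, and $Q$ is bounded. Therefore $|u_\tau(e)|^2$, and hence $|e|^2$, is summable over all steps. The projection is eventually inactive, so (6) gives $\sum_t|\bar\xi_t|^2<\infty$.

This event has probability zero. Indeed,

$$\sum_{s<t\le2s}|\bar\xi_t|^2\ge\Big|s^{-1/2}\sum_{s<t\le2s}\bar\xi_t\Big|^2,$$

and the vector on the right converges in law to a Gaussian with nonzero covariance. So for every $\delta'>0$, $Q_s>s^{-\delta'}$ infinitely often.

If (16) fails at time $s$, then Hölder's inequality and (15) give $Q_s\le s^{-2\delta}+s^{-\delta(1-2/q)+o(1)}$. Taking $\delta'<\delta(1-2/q)$ proves the claim.

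**Step 3: lower bound in (4).** Suppose it fails with positive probability. By Lemma 4(c) with $g_s=1/(4K)$, there is $\sigma\in(0,1/\beta)$ such that, with positive probability,

$$m_t\le t^{-1/2+\sigma}\quad\text{eventually}.\tag{17}$$

*Parameters.* Choose $p\in(\beta,2K+2)$ with $p\sigma<1$. By (11), we can choose $q\in(2,\beta)$ with $\chi(p)>\sigma(p-q)$. Put $P=2K+5$ and $\nu=1/2-\zeta$, and define

$$\gamma(r)=r\nu-\Lambda(r)=1+\chi(r)-r\zeta.$$

For small $\zeta>0$, we have $1-(2K+3)\zeta>p\sigma$, and we can fix $\gamma_1,\gamma_2$ with

$$\gamma(q)<1<\gamma_0:=1+\sigma(p-q)<\gamma_1<\gamma_2<\gamma(p)<\gamma(P).$$

*A test function.* Choose $r_1$ so that $W_p-W_q\ge1$ for $|y|\ge r_1$. Choose $\kappa>0$ so that $\kappa W_P\le1$ for $|y|\le2r_1$. Define

$$W=\max\{W_p-W_q,\ \min(\kappa W_P,1)\}.$$

This function is regular for, and comparable to, $h=\min(|\cdot|^p,|\cdot|^P)$. Let $\varrho=(t/(t-1))^\nu$. For any $\gamma\in(1,\gamma(p))$ and all large $t$,

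$$\big((I+\mathcal G/t)W\big)(\varrho y)\ge(1+\gamma/t)W(y)\quad\text{for all }y.\tag{18}$$

To verify this, note that $I+\mathcal G/t$ is monotone, and its value at a point involves only points of no larger norm. Also,

$$\big((I+\mathcal G/t)W_r\big)(\varrho y)=\big(1+\gamma(r)/t+O(t^{-2})\big)W_r(y).\tag{19}$$

If $W(y)=W_p(y)-W_q(y)$, use $W\ge W_p-W_q$ and (19). Otherwise $|y|<r_1$ and $W(y)=\kappa W_P(y)$. In that case use $W\ge\kappa W_P$ on the ball of radius $2r_1$.

*Drift.* Set

$$Z_t=V^-(t^\nu e_t)+\sum_nW(t^\nu w_{n,t}),\qquad\Delta_t=Z_t-Z_{t-1},$$

and write $\ell=h((t-1)^\nu e_{t-1})$ and $\varepsilon_t=t^{-(2K+4)\zeta}$. Lemma 1 gives $h(t^\nu b_{t-1})=o(\varepsilon_t)$. Rescaling by $\varrho$ changes each term of $Z$ by a relative amount $O(1/t)$. Apply Lemma 6 with $x=t^\nu$ and small $\delta$, together with (18) for some $\gamma>\gamma_2$. Eventually,

$$\mathbb E_{t-1}\Delta_t\ge\frac{\gamma_2}tZ_{t-1}+c\ell-\varepsilon_t,\qquad\mathbb E_{t-1}|\Delta_t|\le C\Big(\frac{Z_{t-1}}t+\ell+\varepsilon_t\Big).\tag{20}$$

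On (17), every iterate reachable in slot $t$ is $O(t^{-1/2+\sigma})$. Also, by (15),

$$Z_t\le Ct^{p\nu}m_t^{p-q}t^{1-q/2+o(1)}\le t^{\gamma_0-p\zeta+o(1)}.$$

So on (17), eventually,

$$Z_{t-1}\le t^{\gamma_0},\qquad|\Delta_t|\le C(t^{p\sigma}+Z_{t-1}/t)\ \text{ for every outcome of slot }t.\tag{21}$$

Call time $t-1$ *good* if (20) and (21) hold. This is an $\mathcal F_{t-1}$-measurable condition. For some $k$, the event $\Omega$ that all times from $k$ onward are good has positive probability.

*Starting the growth.* Let $s_0$ be a large time satisfying (16) with a small parameter $\delta'$. Put $s=\lceil s_0^{(1/2+\delta')/\nu}\rceil$. Each entry in (16) that survives until time $s$ contributes at least a constant to $Z_s$. By Lemma 4(a), the expected number of survivors is at least $s^{1-(2K+2)\zeta-O(\delta')}$. Chebyshev's inequality gives, with conditional probability at least $1/2$,

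$$Z_s\ge s^{1-(2K+3)\zeta}.\tag{22}$$

*Sustaining it.* Given (22), define $X_t=(t/s)^{\gamma_1}Z_s/Z_t$ for $t\ge s$. Stop at the first time that is not good or has $X_t>2$. Before stopping, $Z_{t-1}\ge\frac12(t-1)^{1-(2K+3)\zeta}$. Hence $\varepsilon_t=o(Z_{t-1}/t)$ and $|\Delta_t|=o(Z_{t-1})$, with deterministic rates.

Using $(1+a)^{-1}\le1-a+2a^2$ for $|a|\le1/2$, together with (20), we get

$$\mathbb E_{t-1}\frac{Z_{t-1}}{Z_t}\le1-\frac{\gamma_2-o(1)}t-\frac{(c-o(1))\ell}{Z_{t-1}}\le\Big(1-\frac1t\Big)^{\gamma_1}.$$

The stopped process is thus a nonnegative supermartingale starting at one. With probability at least $1/2$ it never exceeds two. In that case some time is not good, since otherwise $Z_t\ge\frac12Z_s(t/s)^{\gamma_1}$ forever, contrary to (21).

Therefore $\mathbb P(\Omega\mid\mathcal F_{s_0})\le3/4$ at every large time satisfying (16). By Step 2 there are infinitely many such times, which contradicts (F2). This proves (4).

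**Step 4: lower bound in (5).** Suppose that $\mathcal N_t(\sigma)=o(t^a)$ with positive probability, for some $0<a<1-\beta\sigma$. Choose $q\in(2,\beta)$ and $\sigma<\sigma'<\sigma''$ with $\sigma''+a/q<1/\beta$. By Lemma 4(c), on this event only $O(t^a)$ entries have norm at least $t^{-1/2+\sigma'}$ at time $t$.

Now take $\nu=1/2-\sigma''$, and take $P\ge q$ with $P(\sigma''-\sigma')>2$. Let $W=\min(W_q,|\cdot|^P)$, with gauge $h=\min(|\cdot|^q,|\cdot|^P)$. Put $\gamma(q)=q\nu-\Lambda(q)$. By (11),

$$\sigma''+\gamma(q)/q=(1+\chi(q))/q<1/\beta.$$

So we can fix $\max(a,\gamma(q))<\gamma_1<\gamma_2$ with $\sigma''+\gamma_2/q<1/\beta$.

Outside a fixed ball $W=W_q$, and $W\le W_q$ everywhere. There, (19) bounds the left side of (18) from above by $(1+\gamma(q)/t+O(t^{-2}))W(y)$. Inside the ball, it is at most $W(y)+Ch(y)/t$.

The scaled entries inside the ball have total gauge $O(t^a)$, because those of unscaled norm below $t^{-1/2+\sigma'}$ contribute $O(t^{-2})$ each. Also $h(t^\nu b_{t-1})\le t^{-2}$ eventually. By (12), the potential $Z_t=V^+(t^\nu e_t)+\sum_nW(t^\nu w_{n,t})$ eventually satisfies

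$$\mathbb E_{t-1}Z_t\le(1+\gamma_1/t)Z_{t-1}+Ct^{a-1}.$$

Then (F1) gives $Z_t=O(t^{\gamma_2})$. Hence $|e_t|=O(t^{-1/2+\sigma''+\gamma_2/q})$, which contradicts (4). This proves Theorem 1. ∎

*Proof of Corollary 1.* The maximizer $\hat\lambda_t$ of $\hat D_t$ satisfies $|\hat\lambda_t-\lambda^*|\le|\bar\xi_t|/\epsilon\le t^{-1/2+o(1)}$. It is eventually interior, and then $\mathrm{gap}_t\asymp|\lambda_t-\hat\lambda_t|^2$. The exponent follows from (4). For $K=1$ we have $\beta<4$. For $K\ge2$, Lemma 5 gives $\chi(4)\le2-3\cdot64/65<0$, so $\beta>4$. ∎
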